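# A Sharp Scaling Law for Robust Prediction Sets and Dimension-Free Calibration Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

The strength of a test-time attack is rarely known when a conformal predictor is trained and calibrated. We determine what an error in this strength can cost. Our results hold in every dimension, for every norm and for arbitrary labels, provided the input density is log-concave up to a controlled defect. (i) Multiplying the attack strength by $\tau$ costs no more than raising the slope of the optimal size–coverage curve to the power $\tau$, up to an explicit factor that equals one for log-concave inputs. This law is sharp. (ii) Consequently, any model that nearly minimizes an adversarial logarithmic loss keeps split conformal coverage within a two-sided tolerance band over a window of attack strengths. The relative width of the window is independent of the dimension and of the model's smoothness. (iii) Adversarial calibration alone cannot give this guarantee: for the exact clean posterior, the relative width can be of order $1/d$.

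## 1 Introduction

Split conformal prediction (Split CP) converts a trained classifier into prediction sets with a prescribed coverage level (Vovk et al., 2005; Lei et al., 2018). A test-time attack breaks the exchangeability behind this guarantee. Attacking the calibration data in the same way restores it, but this requires knowing the attack.

Qian and Xing (2025) proposed asking instead that coverage stay in a band around its target over a window of test-time strengths. Their analysis is a first-order expansion for vanishing strengths. The resulting window is inversely proportional to the model's gradient norm and to the density of its score, and neither quantity is controlled in advance. They study adversarial training separately, as a way to shrink the sets.

Two questions remain. How fast can the smallest valid prediction set grow with the attack strength? Can training guarantee a wide window? High dimension suggests pessimistic answers, because the volume of a ball changes by a constant factor when its radius changes by a fraction $1/d$. We show that this affects individual models but not optimal ones. We prove three results.

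- Let $F_\epsilon(c)$ be the smallest average set size that achieves coverage $c$ under all attacks of strength $\epsilon$. For log-concave inputs and all $\tau\ge1$,
$$F_{\tau\epsilon}(c)\le\int_0^c F_\epsilon'(v)^\tau\,dv .$$
The inequality extends, with an explicit factor, to densities whose log-Hessian is bounded above (Theorem 1).
- Adversarial training gives Split CP a dimension-free window. The guarantee is non-asymptotic and allows different attack algorithms at calibration and test time (Theorem 2).
- Both bounds are tight, and clean training does not give such a window (Theorem 3).

## 2 Related Work

### 2.1 Adversarial training

At a fixed strength, optimal robust classification is described by optimal transport (Bhagoji et al., 2019; Pydi and Jog, 2020). Bungert et al. (2023) analyze it through submodularity and level sets, and we use both devices.

Comparing different strengths requires controlling how neighborhoods of sets grow. Jog (2020) did this for arbitrary sets, with constants exponential in $d$, and applied it to robust risk. Nayar (2021) obtained the sharp Euclidean growth rate $d/r$ at radius $r$. A factor of $d$ is therefore unavoidable in any argument that applies to all sets. Empirically, Hou and Liu (2026) find that adversarially trained models specialize to their training strength.

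### 2.2 Adversarially robust conformal prediction

Without attacks, the smallest sets threshold the posterior (Sadinle et al., 2019). Under attack, smoothing or Lipschitz constraints yield coverage certificates (Gendler et al., 2022; Massena et al., 2025). These certificates depend on a regularity scale imposed on the model. Li (2026) obtains an exact identity for the coverage lost to an attack and removes the loss by using attack-invariant features. We impose neither regularity nor invariance on the model. To our knowledge, no earlier result bounds the optimal robust set size across strengths independently of the dimension.

### 2.3 Growth of sumsets

Theorem 1 is modeled on the inequality of Plünnecke (1970) for sumsets in abelian groups; see Ruzsa (2009) and Petridis (2011). Petridis (2012, 2013) showed that a set of minimal growth also grows slowly under further additions, and decomposed general sets into layers by growth rate. We borrow both ideas.

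Those arguments rely on translation invariance, which a data distribution lacks. We replace it with the Jacobian estimate behind displacement convexity (McCann, 1997; Cordero-Erausquin et al., 2001). Related dimension-free comparisons of perimeter with concentration or transport hold up to constant factors (Milman, 2009; De Ponti and Farinelli, 2021). A tolerance band needs an inequality that becomes exact as $\tau\to1$.

## 3 Preliminaries

Let $(X,Y)\in\mathbb R^d\times\{1,\dots,K\}$. The input $X$ has law $\mu$ and density $p$. Write $P_y(A)=\mathbb P(X\in A,Y=y)$, so that $P_y\le\mu$. Attacks are measured in an arbitrary norm $\|\cdot\|$.

### 3.1 Robust prediction sets

A set predictor $C$ is given by Borel sets $C_y=\{x:y\in C(x)\}$. Its size and robust coverage are
$$\mathrm{size}(C)=\mathbb E|C(X)|,\qquad \mathrm{cov}_\epsilon(C)=\mathbb P\big(Y\in C(x')\text{ for all }\|x'-X\|\le\epsilon\big).$$
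The latter event is measurable for the completed law. We also allow finite mixtures of predictors, for which both quantities are averaged. The attacker thus sees the random seed.

The *frontier* at strength $\epsilon$ is
$$F_\epsilon(c)=\inf\{\mathrm{size}(C):\mathrm{cov}_\epsilon(C)\ge c\},\qquad 0\le c\le1.$$
It is convex and satisfies $c\le F_\epsilon(c)\le Kc$. Its right derivative $s_\epsilon:[0,1)\to[1,\infty)$ is the marginal cost of coverage.

### 3.2 Adversarial training

A model is a Borel map $f:\mathbb R^d\to[0,1]^K$. Define
$$g_\epsilon(x,y)=\inf_{\|x'-x\|\le\epsilon}f_y(x'),\qquad L_\epsilon(f)=\mathbb E\Big[-\log g_\epsilon(X,Y)+\sum_y f_y(X)\Big].$$
For a softmax model, $L_\epsilon$ is the adversarial cross-entropy plus one. We do not require the outputs to sum to one. The second term penalizes their sum on clean inputs, as in the variational form of the Kullback–Leibler divergence (Nguyen et al., 2010). The clean loss $L_0$ is minimized by the posterior.

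### 3.3 The whole pipeline

Fix $\epsilon_{train}>0$ and $\tau>1$. Call an attack $(x,y)\mapsto\tilde x$ *admissible* if
$$\|\tilde x-x\|\le\epsilon_{train}\quad\text{and}\quad f_y(\tilde x)\le g_{\epsilon_{train}/\tau}(x,y).$$
A worst-case attack of any strength in $[\epsilon_{train}/\tau,\epsilon_{train}]$ is admissible. So is an inexact attack within the budget that does at least as much damage as the weakest of these.

- **Training.** Obtain a model $f$, regarded from now on as fixed, with finite excess loss $\Delta=L_{\epsilon_{train}}(f)-\inf_{f'}L_{\epsilon_{train}}(f')$.
- **Calibration.** Apply a fixed admissible attack to $n$ fresh i.i.d. examples. Compute the scores $S(\tilde x,y)=-\log f_y(\tilde x)+hW$, where $h>0$ and each example has an independent $W\sim\mathrm{Unif}[0,1]$. For $1/(n+1)\le\alpha<1$, let $Q$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest score.
- **Testing.** Given the attacked version $\tilde X$ of a fresh input, draw a new $W$ and return $\hat C(\tilde X)=\{y:S(\tilde X,y)\le Q\}$.

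Apart from the tie-breaking term $hW$, this score is equivalent to the HPS score $1-f_y$ used by Qian and Xing (2025). The parameter $h$ may be arbitrarily small.

## 4 Main Results

We first compare optimal set sizes across strengths. We then derive the coverage guarantee for Split CP and show that both results are tight.

### 4.1 Efficiency across attack strengths

Our only distributional assumption concerns the inputs.

**Assumption 1.** There are $\Lambda\ge0$ and $\rho\in(0,\infty]$ such that, whenever $\|x-z\|<\rho$ and $0<t<1$,
$$p\big((1-t)x+tz\big)\ge e^{-\Lambda t(1-t)}\,p(x)^{1-t}p(z)^t .$$

The assumption covers the following cases.

- Log-concave densities have $\Lambda=0$ and $\rho=\infty$. These include Gaussians and uniform laws on convex bodies.
- If $v^\top\nabla^2\log p(x)\,v\le\kappa\|v\|^2$ everywhere, with $\kappa\ge0$, then $\Lambda=\kappa\rho^2/2$. This includes any bounded distribution observed with Gaussian noise.
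- A log-concave density reweighted by $e^\psi$, with $\psi$ being $M$-Lipschitz, has $\Lambda=2M\rho$.

**Theorem 1.** *Under Assumption 1, let $\epsilon>0$, $\tau\ge1$ and $\tau\epsilon<\rho$. Then, for every conditional law of $Y$ given $X$ and every $c\in[0,1)$,*
$$F_{\tau\epsilon}(c)\le e^{\Lambda(1-1/\tau)}\int_0^c s_\epsilon(v)^\tau\,dv .$$

The proof is in Appendix A.2, and the idea is as follows. If coverage is expensive at strength $\tau\epsilon$, the attacker can spread a class thinly over a large region. Stopping a suitably arranged attack a fraction $1/\tau$ of the way still spreads the class, by the $1/\tau$-th power of the original factor. Coverage was therefore already expensive at strength $\epsilon$. The predictors that satisfy the bound are mixtures of enlargements of predictors that are optimal at strength $\epsilon$.

Since $s_\epsilon(c-\delta)\le F_\epsilon(c)/\delta$ for $0<\delta<c$, a single point of the frontier suffices for extrapolation:
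$$F_{\tau\epsilon}(c-\delta)\le e^{\Lambda(1-1/\tau)}F_\epsilon(c)\big(F_\epsilon(c)/\delta\big)^{\tau-1}.$$
In particular, the cost of slightly overestimating the attack does not grow with $d$ or $K$.

**Remark 1.** One may instead count every label that appears anywhere in the attack ball, which bounds the set size under any attack. Covering a set of inputs then costs the measure of its $2\epsilon$-neighborhood. The corresponding frontier on $[0,1)$ is $F_{2\epsilon}$, so Theorem 1 applies to it whenever $2\tau\epsilon<\rho$.

**Remark 2.** Some assumption on $p$ is necessary. Take two equally likely classes, uniform on $[-\xi,0]$ and $[1,1+\xi]$. Then $F_\epsilon(c)=c$ for $\epsilon<1$, while $F_\epsilon(c)=2c$ for $\epsilon>1+2\xi$.

### 4.2 Impact of adversarial training on validity

Let $\bar N=\mathbb E|\hat C(X)|$ be the average size of the conformal set on clean inputs.

**Theorem 2.** *Suppose Assumption 1 holds with $\rho>\epsilon_{train}$. In the pipeline of Section 3.3, every admissible test-time attack satisfies*
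$$\Big|\mathbb P\big(Y\in\hat C(\tilde X)\big)-(1-\alpha)\Big|\le(\tau-1)\Big(\Lambda+\log\frac{\bar N}{1-\alpha}\Big)+\frac{\Delta}{h}+\frac1{n+1}.$$
*The test-time attack may depend on the calibration data and on $W$. The implied lower bound on coverage holds for every attack of strength at most $\epsilon_{train}$.*

The proof is in Appendix A.3. Suppose a prediction set had much higher coverage under a slightly weaker attack. Theorem 1 would then produce a better predictor at the training strength, so the model could not be nearly optimal.

Taking $h=\sqrt\Delta$ makes both the tie-breaking noise and $\Delta/h$ vanish as training improves. Up to the last two terms, a tolerance $\beta$ is then met for all calibration and test strengths in $[\epsilon_{train}/\tau,\epsilon_{train}]$ provided that
$$\tau-1\le\frac{\beta}{\Lambda+\log(\bar N/(1-\alpha))}.$$
For example, with $\Lambda=0$, $\alpha=0.1$ and $\bar N=1$, a 15% mismatch in strength contributes less than 1.6 percentage points. Smaller sets give a wider guaranteed window, which connects the two effects studied by Qian and Xing (2025).

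### 4.3 Tightness and comparison with clean training

**Theorem 3.** *The following hold with worst-case $\ell_\infty$ attacks and $X$ uniform on a cube, so that $\Lambda=0$.*

*(a) Let $\epsilon>0$, and let $s:[0,1)\to(1,\infty)$ be nondecreasing with finitely many values. There is a sequence of problems for which $F_{\tau\epsilon}(c)\to\int_0^c s(v)^\tau dv$ for all $\tau\ge1$ and $c<1$.*

*(b) Fix $\alpha\in(0,1)$, $\lambda>1$ and $\tau>1$. Calibrate at strength $\epsilon_{train}$ and test at strength $\epsilon_{train}/\tau$. There is a sequence of problems, models and parameters with $\Delta/h\to0$, $n\to\infty$ and $\bar N\to(1-\alpha)\lambda$, whose coverage tends to $\min\{1,(1-\alpha)\lambda^{1-1/\tau}\}$.*

*(c) Fix $h>0$, a calibration strength $\epsilon_{cal}>0$, and $0<a\le d/4-1$. There is a binary problem on which Split CP with the exact posterior has coverage*
$$\le \frac{3e^{-a}}{\alpha}\ \text{ at }\ \epsilon_{test}=\Big(1+\frac{2(a+1)}d\Big)\epsilon_{cal},\qquad \ge1-\frac{2e^{-a}}{1-\alpha}\ \text{ at }\ \epsilon_{test}=\Big(1-\frac{2(a+1)}d\Big)\epsilon_{cal}.$$

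The proof is in Appendix A.4. Part (a) shows that Theorem 1 is asymptotically an equality for every such frontier, at all levels and strengths at once. Part (b) shows that, as $\tau\to1$, the leading term of Theorem 2 is optimal up to the factor $1-\alpha$. In part (c), a perfect clean model passes from almost full coverage to almost none within a relative window of order $1/d$.

## 5 Conclusion

Optimal robust prediction sets obey a sharp power law in the attack strength, with no dependence on the dimension, the norm or the labels. Near-optimal adversarial training therefore makes Split CP insensitive to a misspecified attack, which adversarial calibration alone cannot ensure.

Theorem 2 is stated in terms of population excess loss, and we do not analyze how quickly a particular optimizer reduces it. It also remains open whether the same window holds for models that are optimal only among softmax models.

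## References

- Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- Bhagoji, A. N., Cullina, D., and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
- Bungert, L., García Trillos, N., and Murray, R. (2023). The geometry of adversarial training in binary classification. *Information and Inference*, 12.
- Cordero-Erausquin, D., McCann, R. J., and Schmuckenschläger, M. (2001). A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.*, 146.
- De Ponti, N. and Farinelli, S. (2021). Indeterminacy estimates, eigenfunctions and lower bounds on Wasserstein distances. arXiv:2104.12097.
- Federer, H. (1969). *Geometric Measure Theory*. Springer.
- Gangbo, W. and McCann, R. J. (1996). The geometry of optimal transportation. *Acta Math.*, 177.
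- Gendler, A., Weng, T.-W., Daniel, L., and Romano, Y. (2022). Adversarially robust conformal prediction. *ICLR*.
- Hou, Z. and Liu, X. (2026). Towards one-for-all robustness across a continuum of threat levels. arXiv:2609.02440.
- Jog, V. (2020). Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568.
- Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J., and Wasserman, L. (2018). Distribution-free predictive inference for regression. *JASA*, 113.
- Li, Z. (2026). Robust conformal intrusion detection via traffic-aware calibration and attack-orbit invariance. arXiv:2609.19241.
- Massena, T., et al. (2025). Efficient robust conformal prediction via Lipschitz-bounded networks. arXiv:2506.05434.
- McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.*, 128.
- Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.*, 177.
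- Nayar, P. (2021). Reverse isoperimetric inequalities for parallel sets. arXiv:2102.03680.
- Nguyen, X., Wainwright, M. J., and Jordan, M. I. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 56.
- Petridis, G. (2011). Plünnecke's inequality. *Combin. Probab. Comput.*, 20.
- Petridis, G. (2012). New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica*, 32.
- Petridis, G. (2013). Upper bounds on the cardinality of higher sumsets. *Acta Arith.*, 158.
- Plünnecke, H. (1970). Eine zahlentheoretische Anwendung der Graphentheorie. *J. Reine Angew. Math.*, 243.
- Pydi, M. S. and Jog, V. (2020). Adversarial risk via optimal transport and optimal couplings. *ICML*.
- Qian, X. and Xing, Y. (2025). Ensuring calibration robustness in split conformal prediction under adversarial attacks. arXiv:2511.18562.
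- Ruzsa, I. Z. (2009). Sumsets and structure. In *Combinatorial Number Theory and Additive Group Theory*. Birkhäuser.
- Sadinle, M., Lei, J., and Wasserman, L. (2019). Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 114.
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

## Appendix A: Proofs

For a closed set $U$, let $D_U$ be the distance to $U$, with $D_\emptyset\equiv\infty$, and let $U^r=\{D_U\le r\}$. Theorem 1 is trivial for $\tau=1$, so assume $\tau>1$ and put
$$t=1/\tau,\qquad\gamma=e^{-\Lambda t(1-t)},\qquad\Gamma=\gamma^{-\tau}=e^{\Lambda(1-1/\tau)}.$$
In the lemmas, $P$ denotes any Borel measure with $P\le\mu$.

### A.1 Lemmas

**Lemma 1.** *Let $r>0$, and write $J_\lambda(Z)=\mu(Z^r)-\lambda P(Z)$ for $\lambda\ge0$. All sets below are closed.*

1. *$\mu(D_U=r)=0$.*
2. *$\mu((U\cup Z)^r)+\mu((U\cap Z)^r)\le\mu(U^r)+\mu(Z^r)$.*
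3. *For $U_-\subseteq U_+$, the functional $J_\lambda$ has a minimizer subject to $U_-\subseteq Z\subseteq U_+$.*
4. *For $\lambda_0\le\lambda_1\le\cdots$, unconstrained minimizers of $J_{\lambda_i}$ can be chosen increasing in $i$.*

*Proof.* (1) For nonempty $U$, the Lipschitz function $D_U$ has zero gradient almost everywhere on each level set. At a point with $D_U=r$, it decreases at unit rate toward a nearest point of $U$. The level set is therefore Lebesgue-null.

(2) Use $(U\cup Z)^r=U^r\cup Z^r$ and $(U\cap Z)^r\subseteq U^r\cap Z^r$.

(3) By Arzelà–Ascoli, a minimizing sequence has a subsequence with $D_{Z_k}\to D_Z$ pointwise, where $Z$ is closed, possibly empty, and satisfies the constraints. Fatou's lemma gives $\limsup P(Z_k)\le P(Z)$ and $\liminf\mu(Z_k^r)\ge\mu(D_Z<r)=\mu(Z^r)$.

(4) Suppose $U$ minimizes $J_\lambda$ and $\lambda'\ge\lambda$. For every $Z$, part (2) gives
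$$\mu((U\cup Z)^r)-\mu(Z^r)\le\mu(U^r)-\mu((U\cap Z)^r)\le\lambda P(U\setminus Z).$$
Thus $J_{\lambda'}(U\cup Z)\le J_{\lambda'}(Z)$, and the claim follows by induction. ∎

We use the following published result.

**Proposition 1** (Gangbo and McCann, 1996; Ambrosio et al., 2008, Theorems 6.1.4, 6.2.4 and 6.2.7). *Let $k:\mathbb R^d\to[0,\infty)$ be smooth and strongly convex. Let $\nu_0,\nu_1$ be compactly supported, absolutely continuous measures of equal finite mass. The cost $\int k(x-z)$ over their couplings is minimized by a map $T$. On a set $G$ of full $\nu_0$-measure, $T$ is approximately differentiable, $\nabla T$ is diagonalizable with nonnegative eigenvalues, and*
$$k(x-Tx)+k(x'-Tx')\le k(x-Tx')+k(x'-Tx)\qquad(x,x'\in G).\tag{1}$$

After discarding a null set, $G$ is a countable union of compact sets on each of which $T$ is Lipschitz. The area formula therefore applies on $G$ (Federer, 1969, 3.1.8 and 3.2.5).

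**Lemma 2.** *Let $\theta>0$ and $0<R_1<R_2<\rho$. Let $\nu_0\le\mu$ and $\nu_1\le\mu/\theta$ have mass $m$ and be concentrated on bounded Borel sets $A$ and $A'$. Suppose they have a coupling under which $\|x-z\|\le R_1$. Then every Borel set containing*
$$\{(1-t)x+tz:\ x\in A,\ z\in A',\ \|x-z\|\le R_2\}$$
*has $\mu$-measure at least $\gamma\theta^tm$.*

*Proof.* Fix $M>1$. Choose a smooth, strongly convex $k\ge0$ with $k(v)\le1$ for $\|v\|\le R_1$ and $k(v)\ge M$ for $\|v\|>R_2$. To construct it, mollify a large multiple of $(\|v\|-(R_1+R_2)/2)_+$ and add a small multiple of $\|v\|_2^2$.

Take $T$ and $G$ from Proposition 1, with $G\subseteq A\cap T^{-1}(A')$. The optimal cost is at most $m$. Hence $G'=\{x\in G:\|x-Tx\|\le R_2\}$ satisfies $\nu_0(G')\ge m(1-1/M)$.

The map $T_tx=(1-t)x+tTx$ is injective on $G$. Indeed, suppose $T_tx=T_tx'$, and put $v=x-Tx$ and $v'=x'-Tx'$. Then $x-x'=t(v-v')$, so
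$$x-Tx'=tv+(1-t)v',\qquad x'-Tx=(1-t)v+tv'.$$
Strict convexity and (1) force $v=v'$, and hence $x=x'$.

Let $p_0\le p$ be the density of $\nu_0$. For Borel $H\subseteq G$, the area formula gives
$$\nu_0(H)\le\nu_1(T(H))\le\theta^{-1}\int_Hp(Tx)\det\nabla T(x)\,dx .$$
Thus $p(Tx)\det\nabla T(x)\ge\theta p_0(x)$ almost everywhere on $G$. The weighted AM–GM inequality, applied to each eigenvalue, gives $\det\nabla T_t\ge(\det\nabla T)^t$. By injectivity and Assumption 1,
$$\mu(T_t(G'))=\int_{G'}p(T_tx)\det\nabla T_t\,dx\ge\gamma\int_{G'}p(x)^{1-t}\big(p(Tx)\det\nabla T\big)^t\,dx\ge\gamma\theta^t\nu_0(G').$$
Let $M\to\infty$. ∎

**Lemma 3.** *Let $U_-\subseteq U_+$ be closed, $0<R<\rho$ and $\theta\ge0$. Suppose that*
$$\mu(Z^R)-\mu(U_-^R)\ge\theta P(Z\setminus U_-)$$
*for every closed $Z$ with $U_-\subseteq Z\subseteq U_+$. Then*
$$\mu(U_+^{tR})-\mu(U_-^{tR})\ge\gamma\theta^tP(U_+\setminus U_-).$$

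*Proof.* We may assume $\theta>0$. Fix a bounded Borel set $A\subseteq U_+\setminus U_-$ and $\xi>0$ with $R+2\xi<\rho$. Partition $A$ into finitely many Borel sets $A_i$ of diameter at most $\xi$, and put $N_i=(\overline{A_i})^R\setminus U_-^R$. For any index set $I$, the hypothesis with $Z=U_-\cup\bigcup_{i\in I}\overline{A_i}$ gives
$$\mu\Big(\bigcup_{i\in I}N_i\Big)\ge\theta\sum_{i\in I}P(A_i).$$

This is Hall's condition for the finite bipartite graph joining each $i$ to the atoms, in the algebra generated by the $N_j$, that lie in $N_i$. By max-flow min-cut, there are measures $\omega_i$ on $N_i$ of mass $P(A_i)$ with $\sum_i\omega_i\le\mu/\theta$. Coupling $P|_{A_i}$ with $\omega_i$ moves points by at most $R+\xi$.

Apply Lemma 2 with $\nu_0=P|_A$, $\nu_1=\sum_i\omega_i$, $A'=\bigcup_iN_i$ and $R_2=R+2\xi$. Each interpolated point is within $tR_2$ of $U_+$. It is also within $(1-t)R_2$ of a point where $D_{U_-}>R$. Therefore
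$$\mu\big(D_{U_+}\le tR+2\xi,\ D_{U_-}>tR-2\xi\big)\ge\gamma\theta^tP(A).$$
Let $\xi\downarrow0$, use Lemma 1(1), and let $A$ increase to $U_+\setminus U_-$. ∎

**Lemma 4.** *Let $0<\tau\epsilon<\rho$, let $U$ be closed, and let $\sigma\ge0$ be a bounded Borel function. Suppose that*
$$\mu(U^\epsilon)-\mu(Z^\epsilon)\le\int_{U\setminus Z}\sigma\,dP\quad\text{for every closed }Z\subseteq U.\tag{2}$$
*Then the support $U_*$ of $P|_U$ satisfies $\mu(U_*^{\tau\epsilon})\le\Gamma\int_U\sigma^\tau dP$.*

*Proof.* Put $R=\tau\epsilon$. Fix $\zeta>0$ and let $\theta_j=j\zeta$. Starting from $Z_0=\emptyset$, let $Z_j$ minimize $\mu(Z^R)-\theta_jP(Z)$ over closed sets with $Z_{j-1}\subseteq Z\subseteq U$. Write $m_j=P(Z_{j+1}\setminus Z_j)$. Minimality of $Z_j$ and of $Z_{j+1}$ gives
$$\theta_jm_j\le\mu(Z_{j+1}^R)-\mu(Z_j^R)\le\theta_{j+1}m_j.\tag{3}$$

Comparing $Z_j$ with $U$ gives $P(U\setminus Z_j)\le1/\theta_j\to0$. Hence the function $\Theta$ that equals $\theta_j$ on $Z_{j+1}\setminus Z_j$ is defined $P$-almost everywhere on $U$. Moreover, $U_*$ lies in the closure of $\bigcup_jZ_j$, so $\{D_{U_*}<R\}\subseteq\bigcup_jZ_j^R$. Summing (3) yields
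$$\int_U\Theta\,dP\le1,\qquad\mu(U_*^R)\le\int_U\Theta\,dP+\zeta.\tag{4}$$

By minimality of $Z_j$, Lemma 3 applies to $Z_j\subseteq Z_{j+1}$ with $\theta=\theta_j$. It gives $\gamma\theta_j^tm_j\le\mu(Z_{j+1}^\epsilon)-\mu(Z_j^\epsilon)$. Summing over $j\ge i$ and using (2),
$$\gamma\int_{U\setminus Z_i}\Theta^t\,dP\le\mu(U^\epsilon)-\mu(Z_i^\epsilon)\le\int_{U\setminus Z_i}\sigma\,dP .$$
Multiply by $\theta_i^{1-t}-\theta_{i-1}^{1-t}$ and sum over $i\ge1$. A point of $Z_{j+1}\setminus Z_j$ receives total weight $\theta_j^{1-t}$. Together with Hölder's inequality, this gives
$$\gamma\int_U\Theta\,dP\le\int_U\sigma\,\Theta^{1-t}dP\le\Big(\int_U\sigma^\tau dP\Big)^t\Big(\int_U\Theta\,dP\Big)^{1-t}.$$
Since $\int_U\Theta\,dP$ is finite, it is at most $\Gamma\int_U\sigma^\tau dP$. Substitute this into (4) and let $\zeta\downarrow0$. ∎

### A.2 Proof of Theorem 1

**Step 1: optimal predictors at strength $\epsilon$.** For $\lambda\ge0$,
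$$\sum_y\min_{Z\text{ closed}}\big[\mu(Z^\epsilon)-\lambda P_y(Z)\big]=\inf_C\big[\mathrm{size}(C)-\lambda\,\mathrm{cov}_\epsilon(C)\big]=\inf_c\big[F_\epsilon(c)-\lambda c\big].\tag{5}$$
For the first equality, the predictor $C_y=Z_y^\epsilon$ robustly covers each $Z_y$. Conversely, the inputs robustly covered by any $C_y$ can be approximated in $P_y$-measure by compact subsets $Z$, and these satisfy $Z^\epsilon\subseteq C_y$. The second equality follows from the definition of $F_\epsilon$.

Fix $\zeta>0$ and let $\lambda_i=i\zeta$. By Lemma 1, choose minimizers $\emptyset=U_{0,y}\subseteq U_{1,y}\subseteq\cdots$ on the left of (5), and put $c_i=\sum_yP_y(U_{i,y})$. By (5), $c_i$ minimizes $F_\epsilon(c)-\lambda_ic$. Convexity gives
$$s_\epsilon(v)\ge\lambda_i\qquad(c_i\le v<1).\tag{6}$$
Comparison with $c=1$ gives $1-c_i\le K/\lambda_i$, so $c_i\to1$.

**Step 2: verifying (2).** Fix $j\ge1$ and a label $y$, and write $U_i=U_{i,y}$. Let $\sigma=\lambda_i$ on $U_i\setminus U_{i-1}$ for $1\le i\le j$. For closed $Z\subseteq U_j$, put $H_i=U_i\cap(Z\cup U_{i-1})$. By Lemma 1(2) and the minimality of $U_i$,
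$$\mu((Z\cup U_i)^\epsilon)-\mu((Z\cup U_{i-1})^\epsilon)\le\mu(U_i^\epsilon)-\mu(H_i^\epsilon)\le\lambda_iP_y\big(U_i\setminus(Z\cup U_{i-1})\big).$$
Summing over $i\le j$ proves (2) for $U=U_j$ and $P=P_y$.

**Step 3: enlargement.** Let $C_y$ be the $\tau\epsilon$-neighborhood of the support of $P_y|_{U_{j,y}}$. This predictor has coverage at least $c_j$ at strength $\tau\epsilon$. Lemma 4, summed over $y$, gives
$$F_{\tau\epsilon}(c_j)\le\Gamma\sum_{i=1}^j\lambda_i^\tau(c_i-c_{i-1}).$$
By convexity, the linear interpolation of these bounds also bounds $F_{\tau\epsilon}$. By (6), $\lambda_i\le s_\epsilon(v)+\zeta$ on $[c_{i-1},c_i)$. Hence, for every $c<1$,
$$F_{\tau\epsilon}(c)\le\Gamma\int_0^c(s_\epsilon(v)+\zeta)^\tau dv.$$
The function $s_\epsilon$ is bounded on $[0,c]$, so we may let $\zeta\downarrow0$. ∎

### A.3 Proof of Theorem 2

Write $\epsilon=\epsilon_{train}$. For $u>0$, let $C[u](x)=\{y:f_y(x)\ge u\}$, and define
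$$N(u)=\mathrm{size}(C[u]),\qquad c_-(u)=\mathrm{cov}_\epsilon(C[u]),\qquad c_+(u)=\mathrm{cov}_{\epsilon/\tau}(C[u]).$$
Also define the optimal value and the regret at threshold $u$:
$$V(u)=\sup_C\big[\mathrm{cov}_\epsilon(C)-u\,\mathrm{size}(C)\big],\qquad\mathrm{reg}(u)=V(u)-c_-(u)+uN(u)\ge0.$$
For $u>1$, the set $C[u]$ is empty and $V(u)=\mathrm{reg}(u)=0$.

**Step 1: excess loss is integrated regret.** Since $c_-(u)=\mathbb P(g_\epsilon(X,Y)\ge u)$, the layer-cake formula gives
$$L_\epsilon(f)=\int_0^1\big(1-c_-(u)+uN(u)\big)\frac{du}u\ \ge\ L^*:=\int_0^1(1-V(u))\frac{du}u.\tag{7}$$
Here $L^*\le K$, because $1-V(u)\le uK$.

We claim that $L^*$ is the infimum of the loss. Fix $\xi>0$ and put $u_j=e^{-j\xi}$ for $j\ge0$. By (5) and Lemma 1(4), there are increasing predictors $C^{(j)}$ attaining $V(u_j)$. Define $f'_y(x)=\max\{u_j:y\in C^{(j)}(x)\}$, with value zero if there is no such $j$.

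For $u\in(u_{j+1},u_j]$, thresholding $f'$ at $u$ gives $C^{(j)}$. The bracket in (7) for $f'$ is then at most $1-V(u_j)$, which is at most $e^\xi(1-V(u))$ because $u_j\le e^\xi u$. Thus $L_\epsilon(f')\le e^\xi L^*$, proving the claim. It follows that
$$\Delta=\int_0^\infty\mathrm{reg}(u)\,\frac{du}u.\tag{8}$$

**Step 2: small regret forces a small coverage gap.** Fix $u$, omit it from the notation, and write $s=s_{\epsilon/\tau}$. Since $s$ is nondecreasing, Theorem 1 implies
$$V\ge\sup_{c<1}\Big[c-u\Gamma\int_0^cs^\tau\Big]=\int_0^1(1-u\Gamma s^\tau)_+ .$$
Also $N\ge F_{\epsilon/\tau}(c_+)\ge\int_0^{c_+}s$. For $a\ge0$ and $b\ge1$ we have $(1-ab)_++a\ge1/b\ge1-\log b$. Taking $a=us$ and $b=\Gamma s^{\tau-1}$ gives
$$c_-+\mathrm{reg}=V+uN\ge\int_0^{c_+}\big(1-\log\Gamma-(\tau-1)\log s\big).$$
Now $\log\Gamma\le(\tau-1)\Lambda$, and Jensen's inequality gives $\int_0^{c_+}\log s\le c_+\log(N/c_+)$. Therefore
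$$c_+-c_-\le\mathrm{reg}+(\tau-1)\big(\Lambda+c_+\log(N/c_+)\big),\tag{9}$$
where the last product is zero if $c_+=0$.

**Step 3: calibration.** The conformal predictor is $C[\hat u]$ with $\hat u=e^{hW-Q}$, which is independent of the clean test example. Every admissible attack satisfies
$$g_\epsilon(X,Y)\le f_Y(\tilde X)\le g_{\epsilon/\tau}(X,Y).$$
Its coverage therefore lies in $[\bar c_-,\bar c_+]$, where $\bar c_\pm=\mathbb E\,c_\pm(\hat u)$. The lower bound requires only $\|\tilde X-X\|\le\epsilon$.

If the calibration attack is also used at test time, the $n+1$ scores are i.i.d. They are finite almost surely since $\Delta<\infty$, and they have no ties. Coverage is then exactly $\lceil(n+1)(1-\alpha)\rceil/(n+1)$. Hence $[\bar c_-,\bar c_+]$ contains a point of $[1-\alpha,\,1-\alpha+1/(n+1)]$.

It remains to bound the length of this interval. Given $Q$, the variable $\log\hat u$ is uniform on an interval of length $h$. By (8), $\mathbb E\,\mathrm{reg}(\hat u)\le\Delta/h$. The function $(c,N)\mapsto c\log(N/c)$ is jointly concave, and $1-\alpha\le\bar c_+\le\min\{1,\bar N\}$. Thus
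$$\mathbb E\Big[c_+(\hat u)\log\frac{N(\hat u)}{c_+(\hat u)}\Big]\le\bar c_+\log\frac{\bar N}{\bar c_+}\le\log\frac{\bar N}{1-\alpha}.$$
Taking expectations in (9) completes the proof. ∎

### A.4 Proof of Theorem 3

**(a)** Let $s$ take the values $\lambda_1<\dots<\lambda_m$ on intervals of lengths $w_1,\dots,w_m$. Put $\ell_j=2\epsilon d/\log\lambda_j$, and let $X$ be uniform on $[0,d^2\ell_1]^d$. Divide this domain along its first coordinate into slabs of probabilities $w_j$. Partition slab $j$ by a grid of side $\ell_j$, and give each cell its own label.

Fix $\tau$. Call a cell *regular* if it is a whole grid cube whose $\tau\epsilon$-neighborhood lies in the domain. The other cells have total probability $O(1/d)$. For a nonempty compact subset $Z$ of a regular cell in slab $j$, the Brunn–Minkowski inequality gives $\mathrm{vol}(Z^{\tau\epsilon})^{1/d}\ge\mathrm{vol}(Z)^{1/d}+2\tau\epsilon$. Hence
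$$\mu(Z^{\tau\epsilon})\ge(1+2\tau\epsilon/\ell_j)^d\,\mu(Z),$$
with equality for the whole cell. The factor tends to $\lambda_j^\tau$ as $d\to\infty$.

Thus slab $j$ offers coverage $w_j+o(1)$ at an optimal cost of $\lambda_j^\tau+o(1)$ per unit. Using the slabs in increasing order of cost gives the stated limit.

**(b)** Use the problem from (a) with $s\equiv\lambda$ and $\epsilon=\epsilon_{train}$. Its cells $E_y$ tile the domain. Let $A_y\subset E_y$ be the concentric cube of relative volume $1-\alpha$. For each $r\ge0$, as $d\to\infty$,
$$\mathrm{vol}(A_y^r)/\mathrm{vol}(E_y)\to(1-\alpha)\lambda^{r/\epsilon}.$$
For $0<h<\log\lambda$, let $f_y$ equal $e^h/\lambda$ on $A_y^\epsilon$, equal $1/\lambda$ on $E_y^\epsilon\setminus A_y^\epsilon$, and vanish elsewhere. Then
$$L_\epsilon(f)\to(1-\alpha)e^h+\alpha+\log\lambda-(1-\alpha)h.$$
The proof of (a) gives $V(u)\to(1-u\lambda)_+$. By (7) and Fatou's lemma, $\liminf L^*\ge1+\log\lambda$. Hence $\limsup_d\Delta\le e^h-1-h$.

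A calibration score is uniform on $[\log\lambda-h,\log\lambda]$ with probability $1-\alpha$. Otherwise it is uniform on $[\log\lambda,\log\lambda+h]$. This law does not depend on $d$, and $Q\to\log\lambda$ in probability as $n\to\infty$. With probability tending to one, the conformal predictor is therefore $C_y=A_y^\epsilon$. It is always contained in $C_y=E_y^\epsilon$, which has size at most $\lambda$, so $\bar N\to(1-\alpha)\lambda$.

At strength $\epsilon/\tau$, the predictor $C_y=A_y^\epsilon$ covers exactly the inputs in $E_y\cap A_y^{\epsilon-\epsilon/\tau}$. This gives the stated coverage. Let $d,n\to\infty$, then $h\downarrow0$, and take a diagonal sequence.

**(c)** Write $\epsilon=\epsilon_{cal}$. Let $X$ be uniform on a cube tiled by cells of side $4\epsilon$, and let $D(x)$ be the distance to the nearest cell center. Define the posterior by
$$f_1(x)=\exp\Big(-\frac{hd}{2\epsilon}\big(\tfrac32\epsilon-D(x)\big)_+\Big),\qquad f_2=1-f_1.$$
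The variable $G=d(1-D(X)/(2\epsilon))$ is nonnegative, and $\mathbb P(G\ge a)=(1-a/d)^d\le e^{-a}$. Call an example *typical* if $G<a$. A typical example has $D(X)>3\epsilon/2$, and hence $Y=1$.

For $|b|\le a+1$, the strength $\epsilon'=(1+2b/d)\epsilon$ lies in $[\epsilon/2,3\epsilon/2]$. On a typical example, the worst-case attack reduces $D$ by exactly $\epsilon'$. The resulting score satisfies
$$S/h-d/4=b+G+W\in[b,\,b+a+1).$$
Calibration corresponds to $b=0$.

If $b=a+1$, a typical test score exceeds every typical calibration score. Coverage then requires either an atypical test example or at least $\lfloor(n+1)\alpha\rfloor\ge(n+1)\alpha/2$ atypical calibration examples. By Markov's inequality, this has probability at most $e^{-a}+2e^{-a}/\alpha\le3e^{-a}/\alpha$.

If $b=-(a+1)$, a typical test score is below every typical calibration score. Miscoverage then requires either an atypical test example or at least $(n+1)(1-\alpha)$ atypical calibration examples. This has probability at most $e^{-a}+e^{-a}/(1-\alpha)\le2e^{-a}/(1-\alpha)$. ∎
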